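# An All-or-Nothing Transition for Disk-Covering on Uniformly Random Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *Disk-Covering Method* (DCM) of Huson, Nettles, and Warnow triangulates a threshold graph of estimated distances, applies a base method to each maximal clique, and merges the results. With the Buneman method as base, it recovers almost all trees from sequences of polylogarithmic length. We determine how far this guarantee can be improved. Let the model tree be a uniformly random binary tree on $n$ leaves whose edges all have Jukes–Cantor length $g$, and put $L=(\log n)^{1+16g/(3\log 2)}$. A large constant multiple of $L$ sites suffices to recover the tree from cliques of $O(\log n)$ taxa. We prove that if the number $k$ of sites satisfies $\log n\ll k\ll L$, then with high probability every triangulation of every connected threshold graph has a clique of $(1-o(1))n$ taxa, and the false-negative rate of DCM–Buneman is $1-o(1)$. In the same range, at thresholds where every clique omits a fixed fraction of the taxa, no procedure can recover the tree from the site patterns within the components of the threshold graph.

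**Key words:** evolution, phylogenetic trees, lower bounds, Jukes–Cantor, chordal graphs, treewidth.

## 1. INTRODUCTION

LARGE EVOLUTIONARY DISTANCES ARE HARD TO ESTIMATE from short sequences, and many phylogenetic methods are designed to avoid them. The Disk-Covering Method of Huson *et al.* (1999) does so by divide and conquer. It joins two taxa when their estimated distance is at most a threshold, triangulates the resulting graph, gives each maximal clique to a base method, and merges the subtrees. Huson *et al.* showed that DCM–Buneman recovers almost all trees from sequences of polylogarithmic length, when the edge lengths lie in a fixed interval $[f,g]$ with $f>0$.

One might hope to improve this result in three ways: by a better analysis, by a stronger base method or merger, or by tolerating a few errors. The last possibility is raised at the end of their paper, which asks for bounds on the false negatives of fast-converging methods. There seems to be room for improvement, since other methods need only $O(\log n)$ sites when the edges are short and discretized (Roch, 2010; Roch and Sly, 2017).

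We show that none of the three lowers the order of the sequence length, as long as the threshold graph is actually used to divide the taxa. Write $\log$ for the natural logarithm, and let

$$\kappa(g)=\frac{16g}{3\log 2},\qquad L_g(n)=(\log n)^{1+\kappa(g)}.$$

Let the model tree be uniformly random, with all edges of length $g$. A refinement of the known analysis shows that $O(L_g(n))$ sites suffice, with subproblems of $O(\log n)$ taxa (Theorem 1). Our contribution is the converse. Suppose that $k/\log n\to\infty$ and $k/L_g(n)\to0$. Then the following hold with probability tending to 1.

1. *The decomposition collapses.* Every threshold graph either has at least $n^{0.9}$ components, or has a clique of $(1-o(1))n$ taxa in each of its triangulations (Theorem 4).
2. *DCM–Buneman loses almost every edge.* Its output has $o(n)$ internal edges (Theorem 4).
3. *Changing the base method or the merger does not help.* No given function of the site patterns within the components returns the true tree at a threshold where every clique omits a fixed fraction of the taxa (Theorem 5).

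The first two statements also hold for unequal edge lengths that are all at least $g$.

The reason is a conflict between rare and typical taxa. A random tree contains many clades of about $\epsilon\log n$ leaves that lie about $2\log_2\log n$ edges from all other leaves. With $o(L_g(n))$ sites, such a clade is attached to the rest of the threshold graph only through chance similarities. Some of these clades stay isolated until a typical taxon has many chance neighbors, and by then every two large sets of taxa are joined by an edge. The main difficulty is that the chance edges are highly dependent: all $\binom n2$ distances come from $n$ short sequences, which are themselves related by the tree.

Section 2 contains definitions and facts about random trees, and Section 3 gives the upper bound. Section 4 analyzes threshold graphs of short sequences. Section 5 derives the lower bounds, and Section 6 discusses earlier work and open questions.

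## 2. BASICS

### 2.1. The Jukes–Cantor model

Let $T$ be an unrooted binary tree with leaves $1,\dots,n$, where $n\ge4$, and with edge lengths $\lambda_e\ge f>0$. Let $\lambda_{uv}$ be the length of the path between vertices $u$ and $v$. Put

$$\theta_e=e^{-4\lambda_e/3},\qquad \theta_{uv}=e^{-4\lambda_{uv}/3},\qquad \theta=e^{-4f/3}<1.$$

We use a standard description of the Jukes–Cantor model with uniform root distribution.

**Definition 1.** *At each of $k$ independent sites, each edge $e$ is independently declared open with probability $\theta_e$, and each cluster of vertices joined by open edges receives an independent uniform letter from $\{A,C,G,T\}$. The resulting sequence at $v$ is $X_v$. Two leaves are* **linked** *if they lie in the same cluster at some site. The* **pattern** *on a set $S$ of leaves records, for each site, which members of $S$ have equal letters.*

Each $X_v$ has the uniform distribution $\mu$ on $\Omega=\{A,C,G,T\}^k$, and all norms are taken with respect to $\mu$. Leaves $u,v$ are linked with probability at most $k\theta_{uv}$.

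Let $a(x,y)$ be the number of sites at which $x$ and $y$ agree. Then $\hat\theta_{uv}=(4a(X_u,X_v)/k-1)/3$ has mean $\theta_{uv}$. The estimated distance is $d_{uv}=-\frac34\log\hat\theta_{uv}$ if $\hat\theta_{uv}>0$. Otherwise we set $d_{uv}=\infty$, where implementations use a very large number.

**Lemma 1.** *Let $S_1,\dots,S_j$ be disjoint sets of leaves that span edge-disjoint subtrees. Then the patterns on these sets are independent. The joint law of $X_{S_1},\dots,X_{S_j}$ is within total variation distance $k\sum\theta_{uv}$ of the product of its marginals, where the sum is over pairs of leaves in different sets.*

**Proof.** Identify the letters with $\mathbb Z_2^2$. The differences along distinct edges are independent, and the pattern on $S_i$ is a function of the differences in the subtree spanned by $S_i$. This gives the first claim.

The partitions of the $S_i$ into clusters are also independent, and giving independent letters to all their blocks produces the product law. This assignment can be coupled to agree with the true one unless two leaves in different sets are linked. ∎

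### 2.2. Disk-covering

**Definition 2.** *The* **threshold graph** *$Thresh(d,q)$ joins distinct leaves $u,v$ when $d_{uv}\le q$. A* **triangulation** *of a graph is a chordal supergraph on the same vertices. A set of leaves is* **isolated** *in a graph if no edge joins it to its complement.*

For each threshold $q$, DCM triangulates each component of $Thresh(d,q)$ so that the longest added edge is as short as possible. It builds a tree on every maximal clique with the base method, and combines these trees by strict consensus mergers. If $Thresh(d,q)$ is connected the result is a tree $T_q$, and otherwise it is a forest. A merger restricted to the leaves of either input is a contraction of that input. Hence *$T_q$ restricted to a maximal clique is a contraction of the base method's tree on that clique.*

DCM–Buneman uses the Buneman tree as its base method, and returns the most resolved $T_q$, breaking ties in favor of the largest $q$. A bipartition $A|B$ belongs to the Buneman tree only if

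$$d_{a_1a_2}+d_{b_1b_2}<d_{a_1b_1}+d_{a_2b_2}\tag{1}$$

for all distinct $a_1,a_2\in A$ and distinct $b_1,b_2\in B$. The *false-negative rate* is the fraction of the $n-3$ internal edges of $T$ missing from the output.

### 2.3. Random trees

A statement holds for *almost all trees* if it holds for a fraction $1-o(1)$ of the $(2n-5)!!$ binary trees on $n$ labeled leaves. A *pendant subtree* is a component left by deleting an edge, rooted at its endpoint of that edge.

**Definition 3.** *For a leaf $u$, let $r(u)=\sum_v\theta_{uv}^{1/2}$, summed over all leaves including $u$. The pair $(T,\lambda)$ is* **$K$-dispersed** *if $\sum_u r(u)\le Kn$.*

**Definition 4.** *Let $s=2^h$ with $h\ge1$. Join the roots of two complete binary trees of height $h$ by an edge, and use one leaf position of the second tree as the point of attachment to the rest of $T$. A pendant subtree of this shape is a* **gadget***. The $s$ leaves of the first tree form a* **deep clade** *of size $s$.*

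A leaf of a deep clade is at least $2h+1$ edges from every leaf outside the clade. A gadget has $2s-1$ leaves, so distinct gadgets of the same size are disjoint when $4s<n$.

**Lemma 2.** *Let $T$ be uniformly random.*

1. *With probability at least $1-(1-\sqrt\theta)^{-2}/K$, the pair $(T,\lambda)$ is $K$-dispersed for every choice of lengths $\lambda_e\ge f$.*
2. *With probability $1-o(1)$, every pendant subtree has a leaf within $H=\lceil\log_2(3\log_2n)\rceil$ edges of its root.*
3. *If $s=s(n)$ is a power of two with $2\le s\le(\log n)/400$, then with probability $1-o(1)$ there are at least $n^{0.99}$ deep clades of size $s$.*

**Proof.** A tree in which two given leaves are $j+1$ edges apart corresponds to an ordered forest of $j$ rooted binary trees on the other $m=n-2$ leaves. By Lagrange inversion, the number of these forests is

$$m!\,[x^m]\bigl(1-\sqrt{1-2x}\bigr)^j=j\,t_j,\qquad t_j=\frac{(2m-j-1)!}{(m-j)!\,2^{m-j}}.$$

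We have $t_1=(2n-7)!!$ and $t_{j+1}/t_j=2(m-j)/(2m-j-1)\le1$. So the two leaves are $j+1$ edges apart with probability at most $j/(2n-5)$. When all lengths equal $f$, it follows that

$$\mathbb E\,r(u)\le1+\sum_{j\ge1}j\,\theta^{(j+1)/2}\le(1-\sqrt\theta)^{-2}.$$

Longer edges only decrease $r(u)$, and Markov's inequality gives part 1.

Now root $T$ at leaf $n$, order each pair of children at random, and list the other vertices in preorder as "internal" or "leaf." The result is a sequence of $2n-3$ fair bits, conditioned to encode a tree. By the asymptotics of the Catalan numbers, the condition has probability $\Omega(n^{-3/2})$.

Unconditioned bits, read from a fixed position, generate a tree in which each vertex is internal with probability $1/2$. That tree has no leaf within $H-1$ edges of its root with probability $2^{-(2^H-1)}\le2n^{-3}$. Summing over positions and conditioning, we find that with probability $1-O(n^{-1/2})$ every pendant subtree avoiding leaf $n$ has a leaf within $H-1$ edges of its root. Every pendant subtree with more than one leaf has a child subtree avoiding leaf $n$, and part 2 follows.

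For part 3, fix a word of length $4s-3$ encoding a gadget. Every occurrence of it in the word for $T$ is a gadget. Cut the unconditioned bits into blocks of this length. The number of blocks equal to the word is binomial, with mean at least $2n^{0.99}$ for large $n$, because $2^{-4s}\ge n^{-0.007}$. It is below $n^{0.99}$ with probability at most $\exp(-n^{0.99}/4)$, which remains $o(1)$ after conditioning. ∎

## 3. A SUFFICIENT SEQUENCE LENGTH

We first make the exponent in the guarantee of Huson *et al.* explicit.

**Theorem 1.** *For $0<f\le g$ there is a constant $C$ such that the following holds for almost all trees $T$, all edge lengths in $[f,g]$, and all $k\ge CL_g(n)$. With probability at least $1-1/n$, DCM–Buneman returns $T$, and $T_q=T$ at some threshold whose cliques have $O((\log n)^{g/f})$ taxa.*

**Proof.** A short quartet consists of a nearest leaf from each of the four subtrees around an internal edge. Let $\omega$ be the largest true distance within a short quartet, and put $q_1=\omega+3f/2$. Suppose that

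$$|d_{uv}-\lambda_{uv}|<f/2\quad\text{whenever }\min(d_{uv},\lambda_{uv})\le q_1.\tag{2}$$

Theorem 6 of Huson *et al.* (1999) and its proof show that DCM–Buneman then returns $T$, that $T_q=T$ for $q=\omega+f/2$, and that the triangulation at this threshold is contained in $Thresh(d,q_1)$.

By Lemma 2, almost all trees have $\omega\le(2H+3)g$, and so $e^{8q_1/3}=O((\log n)^{\kappa(g)})$. By Hoeffding's inequality, with probability at least $1-1/n$ all pairs satisfy $|\hat\theta_{uv}-\theta_{uv}|\le\sqrt{8\log n/(3k)}$. For large $C$ this bound is less than $(1-e^{-2f/3})e^{-4q_1/3}$. If $\min(d_{uv},\lambda_{uv})\le q_1$, the larger of $\hat\theta_{uv}$ and $\theta_{uv}$ is at least $e^{-4q_1/3}$. The smaller therefore exceeds $e^{-2f/3}$ times the larger, which proves (2).

By (2), two leaves in a clique have true distance at most $\omega+2f$, and so are at most $(2H+5)g/f$ edges apart. The clique thus lies in a ball of radius $Hg/f+O(1)$ in $T$. Such a ball has $O((\log n)^{g/f})$ leaves. ∎

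## 4. THRESHOLD GRAPHS OF SHORT SEQUENCES

In this section the tree is fixed, and only the sequences are random.

### 4.1. A Hölder inequality for the leaves

The following inequality takes the place of independence. Its exponent depends on neither $n$ nor $k$.

**Lemma 3.** *For all $f>0$ and $R\ge1$ there is $\rho=\rho(f,R)\ge1$ with the following property. If $V$ is a set of leaves with $r(v)\le R$ for all $v\in V$, then for all nonnegative functions $F_v$ on $\Omega$,*

$$\mathbb E\prod_{v\in V}F_v(X_v)\le\prod_{v\in V}\|F_v\|_\rho.$$

*In particular, $\Pr[X_v\in W\text{ for all }v\in V]\le\mu(W)^{|V|/\rho}$ for every $W\subseteq\Omega$.*

**Proof.** It suffices to treat $k=1$, since the sites are independent and the inequality can be applied to one site at a time. By continuity and scaling, assume that $F_v=e^{\psi_v}$, where the four values of $\psi_v$ sum to zero. With $b_v=\max\psi_v$, we have $-3b_v\le\psi_v\le b_v$.

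Let $V'\subseteq V$. Root $T$ at an internal vertex, and reveal the letters with parents before children. Consider the Doob martingale of $\sum_{v\in V'}\psi_v(X_v)$. Its increment at a vertex $z$ is $\sum_v\theta_{zv}\psi_v(X_z)$ minus the conditional mean of this quantity, where $v$ ranges over the members of $V'$ at or below $z$. The increment lies in an interval of length at most $4\sum_v\theta_{zv}b_v$. Moreover, the sum of $\theta_{zu}\theta_{zv}$ over the common ancestors $z$ of $u$ and $v$ is at most $\theta_{uv}/(1-\theta^2)$. Hoeffding's lemma now gives

$$\log\mathbb E\prod_{v\in V'}F_v(X_v)\le\frac{2}{1-\theta^2}\sum_{u,v\in V'}\theta_{uv}b_ub_v\le Q\sum_{v\in V'}b_v^2,\tag{3}$$

where $Q=2R/(1-\theta^2)$.

Let $\varphi(x)=\log\frac14(e^x+3e^{-x/3})$. This function is positive for $x>0$, and is asymptotic to $x^2/6$ at zero and to $x$ at infinity. So $\varphi(x)\ge c_0\min(x,x^2)$ for an absolute constant $c_0>0$. Jensen's inequality, applied to the three smallest values of $\psi_v$, gives

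$$\log\|F_v\|_\rho\ge\varphi(\rho b_v)/\rho\ge c_0\min(b_v,\rho b_v^2).$$

Put $b_0=c_0/Q$ and $V'=\{v\in V:b_v\le b_0\}$. If $\rho\ge Q/c_0$, then $\log\|F_v\|_\rho\ge Qb_v^2$ on $V'$, and (3) proves the lemma for $V'$.

Now let $b_v>b_0$. Given the letters at all other vertices, each letter appears at $v$ with probability at least $(1-\theta)/4$, and some letter has $\psi_v\le0$. The conditional mean of $F_v(X_v)$ is therefore at most

$$e^{b_v}\left(1-\tfrac14(1-\theta)(1-e^{-b_0})\right)\le e^{b_v}4^{-1/\rho}\le\|F_v\|_\rho,$$

provided that $\rho$ is large in terms of $\theta$ and $b_0$. Removing these factors one at a time leaves the product over $V'$. ∎

### 4.2. Large thresholds force a large clique

**Definition 5.** *An* **agreement relation** *on $\Omega$ is given by a set $I\subseteq\{0,\dots,k\}$, with $x\sim y$ when $a(x,y)\in I$. Its* **density** *is $p=\mu\{y:y\sim x\}$, which is the same for all $x$. We write $\Pi F(x)$ for the average of $F$ over $\{y:y\sim x\}$.*

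Both "estimated distance at most $q$" and "estimated distance infinite" are agreement relations.

**Lemma 4.** *For every $\sigma>0$ there is $C$ such that, if $k\ge C\log n$ and $p\ge1/n$, then $\|\Pi F-\mathbb E_\mu F\|_2\le\sigma\|F\|_2$ for all $F$.*

**Proof.** Identify $\Omega$ with $(\mathbb Z_2^2)^k$. Then $\Pi$ is convolution with the uniform distribution $\nu$ on $\{y:y\sim0\}$, so the characters form an orthonormal eigenbasis. The distribution $\nu$ is exchangeable. Given its set of zero coordinates, the other coordinates are independent and uniform on the three nonzero letters. A character that is nontrivial on exactly $j$ coordinates therefore has eigenvalue $\mathbb E_\nu[\xi_1\cdots\xi_j]$, where $\xi_i=1$ if $y_i=0$ and $\xi_i=-1/3$ otherwise.

The relative entropy of $\nu$ with respect to $\mu$ is $\log(1/p)\le\log n$. Fix $J$. Since $\mu$ is a product measure, superadditivity bounds the relative entropy of the first $J$ coordinates by $\log n/\lfloor k/J\rfloor$. By Pinsker's inequality, their law is within $\ell^1$ distance $\tau=(2\log n/\lfloor k/J\rfloor)^{1/2}$ of uniform.

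Under $\mu$ we have $\mathbb E\xi_i=0$ and $\mathbb E|\xi_i|=1/2$. So the eigenvalue has modulus at most $\tau$ for $1\le j\le J$, and at most $\mathbb E_\nu|\xi_1\cdots\xi_J|\le2^{-J}+\tau$ for $j>J$. Choose $J$ and then $C$ large. ∎

**Theorem 2.** *For all $f>0$, $K\ge1$, and $\alpha\in(0,1)$ there are $D\ge1$ and $C$ with the following property. Let $(T,\lambda)$ be $K$-dispersed with all $\lambda_e\ge f$, let $C\log n\le k\le n$, and let $\sim$ be an agreement relation of density $p\ge D/n$. Then, with probability at least $1-2^{1-n}$, for all disjoint sets $U,V$ of $4\lceil\alpha n\rceil$ leaves there are $u\in U$ and $v\in V$ with $X_u\sim X_v$.*

**Proof.** Put $\ell=\lceil\alpha n\rceil$ and $\rho=\rho(f,K/\alpha)$. Define $\delta$ by $\delta^{\alpha/\rho^2}=1/32$, let $D=(4/\alpha)\log(1/\delta)$, and take $C$ from Lemma 4 with $\sigma=\delta^{3/2}/4$. For a list $Y$ of sequences, let $A(Y)\subseteq\Omega$ consist of the sequences related to no member of $Y$.

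**Step 1: Independent sequences.** Let $Z=(Z_1,\dots,Z_\ell)$ be independent and uniform, and write $A_i=A(Z_1,\dots,Z_i)$, with $A_0=\Omega$. Then

$$\mu(A_i)=\mu(A_{i-1})-p\,\Pi1_{A_{i-1}}(Z_i).$$

Call step $i$ *slow* if $\mu(A_{i-1})\ge\delta$ and $\Pi1_{A_{i-1}}(Z_i)<\mu(A_{i-1})/2$. By Lemma 4 and Chebyshev's inequality, a step is slow with conditional probability at most $4\sigma^2/\delta=\delta^2/4$.

If $\mu(A_\ell)\ge\delta$, then more than half of the steps are slow. Otherwise we would have $\mu(A_\ell)\le(1-p/2)^{\ell/2}<e^{-D\alpha/4}=\delta$. Hence $\Pr[\mu(A_\ell)\ge\delta]\le2^\ell(\delta^2/4)^{\ell/2}=\delta^\ell$, and

$$\mathbb E\,\mu(A(Z))^\ell\le2\delta^\ell.$$

**Step 2: Sequences on the tree.** Let $V_0=\{v:r(v)\le K/\alpha\}$, and let $U',V'\subseteq V_0$ be sets of $\ell$ leaves on opposite sides of an edge of $T$. Take $Z$ independent of the data. We compute in two ways the probability that no member of $Z$ is related to a member of $X_{U'}$. With Lemma 3 and Jensen's inequality, this gives

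$$\mathbb E\,\mu(A(X_{U'}))^\ell=\Pr[X_u\in A(Z)\text{ for all }u\in U']\le\mathbb E\,\mu(A(Z))^{\ell/\rho}\le(2\delta^\ell)^{1/\rho}.$$

The joint law of $X_{U'}$ and $X_{V'}$ has density at most $4^k$ with respect to the product of its marginals, because each transition probability on the separating edge is at most four times $1/4$. Under the product law we may condition on $X_{U'}$ and apply Lemma 3 to $V'$. So the probability that there is no related pair between $U'$ and $V'$ is at most

$$4^k\,\mathbb E\,\mu(A(X_{U'}))^{\ell/\rho}\le4^k(2\delta^\ell)^{1/\rho^2}\le2\cdot4^n\cdot32^{-n}.$$

There are at most $4^n$ choices of $(U',V')$. With probability at least $1-2^{1-n}$, all of them have a related pair.

**Step 3: Arbitrary sets.** At most $\ell$ leaves lie outside $V_0$, so $U$ and $V$ each have at least $3\ell$ leaves in $V_0$. Since $T$ is binary, some edge has at least a third of $U\cap V_0$ on each side. One of the sides contains at least $\ell$ leaves of $V\cap V_0$. Choose $V'\subseteq V$ on that side and $U'\subseteq U$ on the other. ∎

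We convert this conclusion into a clique by a standard argument (cf. Seymour and Thomas, 1993).

**Lemma 5.** *If every two disjoint sets of $m$ vertices in an $n$-vertex graph are joined by an edge, then every triangulation has a clique of more than $n-3m$ vertices.*

**Proof.** A triangulation is the intersection graph of a family of subtrees of a tree (Buneman, 1974). For each connected set of at least $m$ vertices, the union of the corresponding subtrees is a subtree. Any two such unions meet, so by the Helly property they all share a point. The vertices whose subtrees contain this point form a clique $S$, and every component left by deleting $S$ has fewer than $m$ vertices. (If there is no connected set of $m$ vertices, take $S=\emptyset$.)

If at least $3m$ vertices were left, some union of components would have between $m$ and $2m$ vertices. It would have no edge to the other remaining vertices, of which there are at least $m$. This is a contradiction. ∎

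### 4.3. Small thresholds leave clades isolated

We use two published results.

- *Hypercontractivity* (O'Donnell, 2014, Chapter 10). Let $P_\vartheta$ be the Markov operator on $\Omega$ that keeps each letter with probability $\vartheta$ and otherwise resamples it uniformly. If $t>2$ and $0\le\vartheta\le(t-1)^{-1/2}4^{1/t-1/2}$, then $\|P_\vartheta F\|_2\le\|F\|_{t/(t-1)}$.
- *Poisson approximation* (Arratia *et al.*, 1989, Theorem 1). Suppose that each indicator $I_v$ in a finite family is independent of the subfamily indexed outside a set $B_v\ni v$. Then

$$\Bigl|\Pr\Bigl[\sum_v I_v=0\Bigr]-e^{-\sum_v\mathbb EI_v}\Bigr|\le\sum_v\sum_{u\in B_v}\mathbb EI_u\,\mathbb EI_v+\sum_v\sum_{u\in B_v\setminus\{v\}}\mathbb E[I_uI_v].$$

**Lemma 6.** *There is $\beta=\beta(f)>0$ such that, if $(T,\lambda)$ is $K$-dispersed, then for every set $V$ of leaves and every $W\subseteq\Omega$ of measure $w$,*

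$$\bigl|\Pr[X_v\notin W\text{ for all }v\in V]-e^{-|V|w}\bigr|\le2kKn\,w^{1+\beta}.$$

**Proof.** Choose $t>2$ so close to 2 that hypercontractivity holds for all $\vartheta\le\theta$, and let $\beta=1/2-1/t$. Distinct leaves satisfy $\sqrt{\theta_{uv}}\le\theta$, so

$$\Pr[X_u,X_v\in W]=\|P_{\sqrt{\theta_{uv}}}1_W\|_2^2\le w^{1+2\beta}.$$

Condition on the open edges at all sites. Each $X_v$ is still uniform, and it is independent of the family of sequences at leaves not linked to $v$. Apply the Poisson approximation with $B_v$ the set of leaves of $V$ linked to $v$, and then average over the open edges.

The first error term averages to at most $w^2\sum_{u,v}k\theta_{uv}\le kKnw^2$. The second averages to at most

$$\sum_{u\ne v}\Pr[u,v\text{ linked and }X_u,X_v\in W]\le\sum_{u\ne v}\min(k\theta_{uv}w,\;w^{1+2\beta})\le\sqrt k\,Kn\,w^{1+\beta},$$

where we bounded the minimum by the geometric mean. ∎

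**Theorem 3.** *For all $f>0$ and $K,D\ge1$ there are $\epsilon\in(0,1/400]$ and $c>0$ with the following property. Let $n$ be large, let $8\log n\le k\le cL_f(n)$, and let $s$ be the largest power of two not exceeding $\epsilon\log n$. There is a finite $q_0=q_0(n,k,D)$ such that:*

1. *The relation "estimated distance at most $q_0$" has density $p\in[D/n,5D/n]$.*
2. *If $(T,\lambda)$ is $K$-dispersed, has all $\lambda_e\ge f$, and has at least $n^{0.99}$ deep clades of size $s$, then with probability $1-o(1)$ at least $n^{0.9}$ of these clades are isolated in $Thresh(d,q_0)$.*

*The $o(1)$ is uniform in $T$, $\lambda$, and $k$.*

**Proof.** Write $\kappa=\kappa(f)$, and set

$$\zeta=\tfrac12\min(\beta,\tfrac1{40}),\qquad\epsilon=\min\Bigl(\frac1{400},\frac{\zeta}{20D}\Bigr),\qquad c=\tfrac16(\epsilon/2)^\kappa.$$

**Step 1: The threshold.** Let $B$ be binomial with parameters $k$ and $1/4$. Let $a_0$ be the largest integer with $p=\Pr[B\ge a_0]\ge D/n$. Since $\Pr[B>k/4]\to1/2$, we have $a_0>k/4$, so $a_0$ agreements correspond to a finite distance $q_0$. Hoeffding's inequality gives $a_0\le k/4+\sqrt{k\log n/2}\le k/2$. Thus

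$$\frac{\Pr[B=a_0]}{\Pr[B=a_0+1]}=\frac{3(a_0+1)}{k-a_0}\le4,$$

and $p\le5\Pr[B\ge a_0+1]<5D/n$.

**Step 2: A single pair.** Let $u$ lie in a deep clade and $v$ outside it. Then $\theta_{uv}^2\le s^{-\kappa}$, so $3k\theta_{uv}^2\le\frac12\log n$. The density of $(X_u,X_v)$ with respect to $\mu\times\mu$ has second moment $(1+3\theta_{uv}^2)^k\le n^{1/2}$. By the Cauchy–Schwarz inequality,

$$\Pr[d_{uv}\le q_0]\le(p\,n^{1/2})^{1/2}=O(n^{-1/4}).\tag{4}$$

**Step 3: One or two clades.** Discard the deep clades containing a leaf with $r(u)>n^{1/40}$. At most $Kn^{39/40}$ are lost, leaving $\Delta_1,\dots,\Delta_N$ with $N\ge n^{0.99}/2$. Call two leaves *near* if $\theta_{uv}\ge n^{-1/10}$. A leaf $u$ of a remaining clade is near at most $n^{3/40}$ leaves, and the sum of $\theta_{uv}$ over all other leaves $v$ is at most $n^{-1/20}r(u)\le n^{-1/40}$.

Let $E_i$ be the event that $\Delta_i$ is isolated. Let $W_i\subseteq\Omega$ be the random set of sequences within estimated distance $q_0$ of some $X_u$ with $u\in\Delta_i$. Since $\mu(W_i)\le sp$,

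$$y_i:=\mathbb E\,e^{-n\mu(W_i)}\ge e^{-5Ds}\ge n^{-\zeta/4}.$$

We claim that

$$\Pr[E_i]=y_i+O(n^{-\zeta}),\qquad\Pr[E_i\cap E_j]=y_iy_j+O(n^{-\zeta}),\tag{5}$$

where the second formula assumes that no leaf of $\Delta_j$ is near a leaf of $\Delta_i$. We prove the second formula; omitting $\Delta_j$ from the argument gives the first.

Let $V$ consist of the leaves near no leaf of $\Delta_i\cup\Delta_j$, so that $n-|V|\le2sn^{3/40}$. We make five successive approximations to $\Pr[E_i\cap E_j]$.

- Replace $E_i\cap E_j$ by the event that $X_v\notin W_i\cup W_j$ for all $v\in V$. By (4), the error is $O(s^2n^{3/40-1/4})$.
- Replace the joint law of $X_{\Delta_i},X_{\Delta_j},X_V$ by the product of its marginals. By Lemma 1, the error is at most $2ksn^{-1/40}$.
- Condition on the two clades and apply Lemma 6, obtaining $\mathbb E\,e^{-|V|\mu(W_i\cup W_j)}$. The error is at most $2kKn(2sp)^{1+\beta}$.
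- Replace $|V|$ by $n$. The error is at most $4s^2pn^{3/40}$.
- Replace $\mu(W_i\cup W_j)$ by $\mu(W_i)+\mu(W_j)$, obtaining $y_iy_j$. The error is at most $n\,\mathbb E\mu(W_i\cap W_j)\le n(sp)^2$, since the two sets are now independent and each contains any fixed sequence with probability at most $sp$.

As $k$ and $s$ are at most polylogarithmic, every error is $O(n^{-\zeta})$. This proves (5).

**Step 4: Many clades.** By (5), the number of isolated clades among $\Delta_1,\dots,\Delta_N$ has mean at least $Nn^{-\zeta/4}/2$. For each $i$, the second formula in (5) applies to all but at most $sn^{3/40}$ indices $j$. The variance is therefore $O(N^2n^{-\zeta}+Nsn^{3/40})$, which is of smaller order than the square of the mean. By Chebyshev's inequality, with probability $1-o(1)$ the number is at least half its mean, and this exceeds $n^{0.9}$. ∎

## 5. THE LIMITS OF DISK-COVERING

### 5.1. The decomposition and DCM–Buneman

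**Theorem 4.** *For all $f>0$ and $\eta\in(0,1)$ there are $c,C>0$ such that the following holds for large $n$ and all but a fraction $\eta$ of the trees $T$. For all edge lengths $\lambda_e\ge f$ and all $k$ with*

$$C\log n\le k\le cL_f(n),$$

*with probability $1-o(1)$:*

1. *For every $q$, either $Thresh(d,q)$ has at least $n^{0.9}$ components, or every triangulation of it has a clique of more than $(1-\eta)n$ taxa.*
2. *Every tree $T_q$ built by DCM–Buneman, and in particular its output, has at most $\eta n$ internal edges, however the triangulations are chosen.*

**Proof.** We choose the constants in order. Let $K=2(1-\sqrt\theta)^{-2}/\eta$ and $\rho_1=\rho(f,2K)$. Choose $\alpha>0$ so small that, for large $n$, the integer $m=4\lceil\alpha n\rceil$ satisfies $20m\le\eta n$ and

$$\binom n{8m}(2/3)^{(n/2-8m)/\rho_1}\le e^{-\Omega(n)}.\tag{6}$$

Take $D$ and $C\ge8$ from Theorem 2, and then $c$, $s$, and $q_0$ from Theorem 3. By Lemma 2, all but a fraction $\eta/2+o(1)$ of the trees are $K$-dispersed for all admissible lengths and have at least $n^{0.99}$ deep clades of size $s$. For such a tree, the following events all hold with probability $1-o(1)$.

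- (i) At least $n^{0.9}$ deep clades of size $s$ are isolated in $Thresh(d,q_0)$.
- (ii) Between any two disjoint sets of $m$ leaves there is a pair with $d_{uv}\le q_0$.
- (iii) Between any two disjoint sets of $m$ leaves there is a pair with $d_{uv}=\infty$.
- (iv) Every leaf is at finite estimated distance from at least $8m$ leaves.

Event (i) comes from Theorem 3. Events (ii) and (iii) come from Theorem 2, since the relation in (iii) has density tending to $1/2$.

For (iv), let $V_1=\{v:r(v)\le2K\}$, which has at least $n/2$ members. For each $x\in\Omega$, the set $W_x=\{y:a(x,y)\le k/4\}$ has measure at most $2/3$ when $n$ is large. If (iv) fails, then for some $x$ all but at most $8m$ leaves of $V_1$ have their sequences in $W_x$. By Lemma 3 and (6), this has probability at most $4^ke^{-\Omega(n)}=o(1)$.

Assume (i)–(iv). For $q\le q_0$, the clades in (i) are still isolated, giving at least $n^{0.9}$ components. For $q\ge q_0$, event (ii) and Lemma 5 give a clique of more than $n-3m$ taxa in every triangulation. This proves part 1.

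For part 2, let $Thresh(d,q)$ be connected. Then $q>q_0$, so its triangulation has a maximal clique $S$ with $|S|>n-3m$. We show that the Buneman tree on $S$ is a star. Suppose that it has a bipartition $A|B$ with $2\le|A|\le|B|$. We first find disjoint $A_1,A_2\subseteq A$ such that, for each $i$, at least $2m$ members of $B$ are at finite distance from some member of $A_i$.

- If $|A|<2m$, take two singletons. By (iv), each is at finite distance from at least $8m-3m-2m$ members of $B$.
- If $|A|\ge2m$, take two sets of size $m$. By (ii), fewer than $m$ members of $B$ are at infinite distance from all of $A_i$, and $|B|\ge(n-3m)/2\ge3m$.

We can therefore choose disjoint sets $B_1,B_2\subseteq B$ of size $m$ such that each member of $B_i$ is at finite distance from some member of $A_i$. By (iii), there are $b_i\in B_i$ with $d_{b_1b_2}=\infty$. Choose $a_i\in A_i$ with $d_{a_ib_i}<\infty$. These four leaves violate (1), a contradiction.

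It follows that $T_q$ restricted to $S$ is a star. Adding a leaf to a tree creates at most one internal edge, so $T_q$ has at most $n-|S|<\eta n$ internal edges. ∎

Since $\eta$ is arbitrary, Theorems 1 and 4 give the transition in the title.

**Corollary 1.** *Let $T$ be uniformly random, with all edges of length $g$. If $k\ge CL_g(n)$ for a large enough constant $C$, then DCM–Buneman returns $T$ with probability tending to 1. If $k/\log n\to\infty$ and $k/L_g(n)\to0$, then its false-negative rate tends to 1 in probability.*

In particular, the bound in Theorem 1 is optimal up to a constant factor for every interval $[f,g]$.

### 5.2. Other base methods and mergers

Part 1 of Theorem 4 does not involve the base method. It leaves open only the possibility of assembling the tree from a disconnected threshold graph. We now exclude this, even when the merger knows the edge lengths and the threshold is chosen with knowledge of the true tree.

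**Definition 6.** *The* **local data** *$\mathcal D_q$ consist of the components of $Thresh(d,q)$ and the pattern on each component. A threshold $q$ is* **$\eta$-dividing** *if $Thresh(d,q)$ has a triangulation whose cliques all have at most $(1-\eta)n$ taxa.*

Jukes–Cantor distances, Jukes–Cantor likelihoods, and unweighted parsimony scores on subsets of a component are all functions of $\mathcal D_q$. So are the local data at every smaller threshold. Below, $q$ ranges over the at most $k+1$ values that an estimated distance can take.

**Theorem 5.** *Let $T$ be uniformly random, with all edges of length $g$. Let $\eta\in(0,1)$, and let $C\log n\le k\le cL_g(n)$, with the constants of Theorem 4 for $f=g$. Then, uniformly over all functions $\Phi$,*

$$\Pr[\Phi(q,\mathcal D_q)=T\text{ for some }\eta\text{-dividing }q]\le\eta+o(1).$$

**Proof.** Let $M=\lceil n^{0.9}\rceil$. By the proof of Theorem 4, outside an event of probability $\eta+o(1)$, every $\eta$-dividing threshold is less than $q_0$ and isolates at least $M$ deep clades of size $s$. Fix $q$. We bound the probability that $q$ isolates at least $M$ such clades and that $\Phi(q,\mathcal D_q)=T$.

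Consider pairs $(T,\mathcal I)$, where $\mathcal I$ is a set of $M$ deep clades of size $s$ in $T$. Call $(T,\mathcal I)$ and $(T',\mathcal I)$ equivalent if $T'$ arises from $T$ by permuting the rooted subtrees on these clades among their $M$ positions. The clades remain deep. Each lies in exactly one gadget, and the other $s-1$ leaves of that gadget identify its position. Every equivalence class therefore has exactly $M!$ members.

Let $\mathcal P$ list the pattern on each clade of $\mathcal I$ and the pattern on the set of all remaining leaves. By Lemma 1 these patterns are independent. Their individual laws do not change within a class, so neither does the law of $\mathcal P$.

When every clade of $\mathcal I$ is isolated, $\mathcal D_q$ is determined by $\mathcal P$ through a rule that does not involve $T$. On that event, $\Phi(q,\mathcal D_q)=\Psi(\mathcal P)$ for a single function $\Psi$ common to the class. Consequently

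$$\sum_{T\text{ in the class}}\Pr\nolimits_T[\text{all of }\mathcal I\text{ isolated and }\Phi(q,\mathcal D_q)=T]\le\sum_{T\text{ in the class}}\Pr[\Psi(\mathcal P)=T]\le1.$$

Each tree belongs to at most $\binom nM$ pairs. Summing over the classes and dividing by the number of trees bounds the probability in question by

$$\binom nM\Big/M!\le(e^2n/M^2)^M.$$

This is still $o(1)$ after summing over the values of $q$. ∎

The range of $k$ in Theorem 5 cannot be extended beyond a constant multiple of $L_g(n)$. By Theorem 1, the function that computes the DCM–Buneman tree $T_q$ then succeeds at a threshold with cliques of $O(\log n)$ taxa.

## 6. RELATED WORK

Polylogarithmic bounds for almost all trees originate with Erdős *et al.* (1999). Theorem 1 is the argument of Huson *et al.* (1999) with a sharper estimate of the depth. Much finer estimates of that kind are given by Heuberger *et al.* (2024).

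The closest lower bounds are those of King *et al.* (2003) and Mossel (2007), in models where long distances are withheld or unreliable. They use worst-case trees, and the rearrangement of hidden subtrees in Theorem 5 is in their spirit. Roch (2010) showed that such bounds need not apply to distances computed from actual sequences, whose long entries carry usable information. Our bounds concern actual sequences on typical trees, and they cover every threshold, including those that admit unreliable entries.

Mossel (2003) proved polynomial lower bounds for all methods on worst-case trees with long edges, and Lacey and Chang (2006) studied the slow convergence of Neighbor-Joining. On the empirical side, Roshan *et al.* (2004) reported that threshold-based decompositions can leave very large subproblems, and replaced them by decompositions based on a guide tree.

Our lower bounds hold for every $g>0$. When $g<\frac38\log2$ and the edge lengths are discretized, $O(\log n)$ sites suffice for the distance method of Roch (2010) and for maximum likelihood (Roch and Sly, 2017); see also Daskalakis *et al.* (2011a). In this range, Theorem 5 shows that dividing the taxa by a threshold graph costs a factor of order $(\log n)^{\kappa(g)}$ in sequence length, even with maximum likelihood as the base method.

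Mossel (2007) recovers most of the tree, in the form of a forest, from $O(\log n)$ sites; see also Daskalakis *et al.* (2011b). Corollary 1 shows that the tree returned by DCM–Buneman has no comparable guarantee. It makes no claim about the forests at disconnected thresholds.

Several of our tools have precedents. For random graphs with independent edges, large constant average degree forces treewidth close to $n$ (Kloks, 1994), and Theorem 2 with Lemma 5 is an analogue for sequences on a tree. Liu *et al.* (2022) study the sets avoided by independent random caps on a sphere, much as in Step 1 of that theorem. Lemma 3 is an inequality of Brascamp–Lieb type, and related inequalities for dependent variables appear in Carlen *et al.* (2004) and Blanca *et al.* (2022). The martingale estimate (3) is of the kind studied by Shriver (2022).

Two questions remain open. The first is how the largest clique shrinks from almost $n$ taxa to $O(\log n)$ as the ratio $k/L_g(n)$ grows. The second is whether Theorem 2 holds without the assumption that the tree is dispersed, which would be a step toward treating other distributions on trees.

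## REFERENCES

Arratia, R., Goldstein, L., and Gordon, L. 1989. Two moments suffice for Poisson approximations: The Chen–Stein method. *Ann. Probab.* 17, 9–25.

Blanca, A., Caputo, P., Chen, Z., Parisi, D., Štefankovič, D., and Vigoda, E. 2022. On mixing of Markov chains: Coupling, spectral independence, and entropy factorization. *Electron. J. Probab.* 27.

Buneman, P. 1974. A characterization of rigid circuit graphs. *Discrete Math.* 9, 205–212.

Carlen, E.A., Lieb, E.H., and Loss, M. 2004. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.* 14, 487–520.

Daskalakis, C., Mossel, E., and Roch, S. 2011a. Evolutionary trees and the Ising model on the Bethe lattice: A proof of Steel's conjecture. *Probab. Theory Related Fields* 149, 149–189.

Daskalakis, C., Mossel, E., and Roch, S. 2011b. Phylogenies without branch bounds: Contracting the short, pruning the deep. *SIAM J. Discrete Math.* 25, 872–893.

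Erdős, P.L., Steel, M.A., Székely, L.A., and Warnow, T. 1999. A few logs suffice to build (almost) all trees I. *Random Struct. Algorithms* 14, 153–184.

Heuberger, C., Selkirk, S.J., and Wagner, S. 2024. The distribution of the maximum protection number in simply generated trees. *Combin. Probab. Comput.* 33.

Huson, D.H., Nettles, S.M., and Warnow, T.J. 1999. Disk-covering, a fast-converging method for phylogenetic tree reconstruction. *J. Comput. Biol.* 6, 369–386.

King, V., Zhang, L., and Zhou, Y. 2003. On the complexity of distance-based evolutionary tree reconstruction. *Proc. 14th Annu. ACM-SIAM Symp. Discrete Algorithms* 444–453.

Kloks, T. 1994. *Treewidth: Computations and Approximations.* Lecture Notes in Computer Science 842, Springer-Verlag, Berlin.

Lacey, M.R., and Chang, J.T. 2006. A signal-to-noise analysis of phylogeny estimation by neighbor-joining: Insufficiency of polynomial length sequences. *Math. Biosci.* 199, 188–215.

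Liu, S., Mohanty, S., Schramm, T., and Yang, E. 2022. Testing thresholds for high-dimensional sparse random geometric graphs. *Proc. 54th Annu. ACM Symp. Theory Comput.* arXiv:2111.11316.

Mossel, E. 2003. On the impossibility of reconstructing ancestral data and phylogenies. *J. Comput. Biol.* 10, 669–676.

Mossel, E. 2007. Distorted metrics on trees and phylogenetic forests. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 4, 108–116.

O'Donnell, R. 2014. *Analysis of Boolean Functions.* Cambridge University Press, Cambridge.

Roch, S. 2010. Toward extracting all phylogenetic information from matrices of evolutionary distances. *Science* 327, 1376–1379. See also arXiv:1108.5781.

Roch, S., and Sly, A. 2017. Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probab. Theory Related Fields* 169, 3–62.

Roshan, U., Moret, B.M.E., Warnow, T., and Williams, T.L. 2004. Rec-I-DCM3: A fast algorithmic technique for reconstructing large phylogenetic trees. *Proc. IEEE Comput. Syst. Bioinform. Conf.* 98–109.

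Seymour, P.D., and Thomas, R. 1993. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B* 58, 22–33.

Shriver, C. 2022. Concentration of Markov chains indexed by trees. *Ann. Inst. H. Poincaré Probab. Statist.* 58.
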